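# Limits of Discount Optimal Policies Need Not Be Average Cost Optimal: Weak Continuity and Singular Demand

Claude

*Autonomous unpublished manuscript*

**Keywords:** Markov decision process, vanishing discount factor, optimality inequality, weak continuity, inventory control

**MSC Subject Classifications:** Primary: 90C40; Secondary: 90B05

## Abstract

Consider a Markov decision process with weakly continuous transitions, inf-compact costs, and locally bounded relative values. It is known that an average cost optimal action at a state can be obtained as a limit of discount optimal actions at *nearby* states. We show that the state cannot in general be held fixed, and we determine when it can for inventory dynamics with backorders, real inventory levels, and i.i.d. non-negative demand that is not identically zero. Pointwise limits of discount optimal policies are average cost optimal for all cost functions in this class if and only if the demand distribution has a nonzero absolutely continuous component. For each singular distribution we construct a discontinuous cost function for which the discount optimal policies converge at every state, while the limit policy misses the optimal average cost by an arbitrarily large factor from almost every sufficiently low initial inventory. A second example has constant demand, convex piecewise linear holding costs, and a setup cost that is reduced for three lot sizes. In it, no stationary policy assembled from limit points of discount optimal actions is average cost optimal.

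## 1 Introduction

The vanishing discount method treats an average cost Markov decision process (MDP) by solving the discounted problem and letting the discount factor $\alpha$ tend to 1. Schäl [9] justified the method on general state spaces with compact action sets, and Feinberg and Lewis [4] extended his theorem to non-compact action sets. Both papers reach two different conclusions. When transitions are setwise continuous, an average cost optimal action at $x$ is a limit of discount optimal actions at $x$. When they are only weakly continuous, it is a limit of discount optimal actions at suitably chosen states $x_n\to x$. The second conclusion does not say that a limit of discount optimal policies is optimal. The difference matters in inventory control, where weak continuity always holds and setwise continuity is obtained in [4, Section 5] from a demand density or from integer inventory levels.

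This paper determines how far the first conclusion extends. For inventory dynamics on the real line, and for the class of all cost functions satisfying the weak continuity assumptions of [4], it holds exactly when the demand distribution is not singular with respect to Lebesgue measure. An arbitrarily small absolutely continuous component suffices. Without one, even pointwise convergence of the discount optimal policies as $\alpha\uparrow1$ does not make the limit optimal. We also exhibit the failure in a model that differs from the classic setup cost model only by a price break for three lot sizes.

Feinberg, Kasyanov, and Zadoianchuk [3] weakened the assumptions of [4] considerably, but their approximation result [3, Corollary 6.2] still moves the state; see also [5]. Feinberg and Liang [6] identified the relative value function with a pointwise limit by assuming equicontinuity of the discounted relative values, and verified this assumption for the classic setup cost model. Feinberg, Kasyanov, and Liang [2] weakened it to lower semi-equicontinuity. Yu [10] discusses the relation between epi-limits, pointwise limits, and optimality inequalities. Our positive result makes no continuity assumption on the relative values. Its hypothesis is a total variation analogue of the continuous component of a T-chain [8, Chapter 6]. We know of no earlier counterexample or characterization of the kind given here.

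Section 2 defines the model and Section 3 collects the results we use. Section 4 proves the positive result for general MDPs. Section 5 contains the main result, Theorem 5.1, and the construction for singular demand. Section 6 gives the example with three lot sizes, and Section 7 concludes.

## 2 Model Definition

The state space $\mathbb X$ and action space $\mathbb A$ are Borel subsets of Polish spaces. The sets $A(x)$ of available actions have a Borel graph $Gr(\mathbb A)$ that admits a measurable selector. The one-step cost is $c(x,a)\ge0$ and the transition kernel is $q(dy|x,a)$. For a policy $\pi$ and $\alpha\in[0,1)$, let

$$v^\pi_\alpha(x)=\mathbb E^\pi_x\sum_{n\ge0}\alpha^nc(x_n,a_n),\qquad w^\pi(x)=\limsup_{N\to\infty}\frac1N\,\mathbb E^\pi_x\sum_{n<N}c(x_n,a_n).$$

Their infima over all policies are $v_\alpha(x)$ and $w(x)$. A policy is *optimal* for a criterion if it attains the infimum at every initial state. Put $m_\alpha=\inf_xv_\alpha(x)$ and $u_\alpha=v_\alpha-m_\alpha$. The following assumptions are those of [4].

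**Assumptions (Wu).** The space $\mathbb X$ is locally compact with a countable base. The cost $c$ is inf-compact on $Gr(\mathbb A)$, that is, its sublevel sets are compact. The kernel $q$ is weakly continuous on $Gr(\mathbb A)$.

**Assumptions (LB).** There are $\pi$ and $x$ with $w^\pi(x)<\infty$. For some $\alpha_0<1$, the function $\sup_{\alpha_0\le\alpha<1}u_\alpha$ is locally bounded.

Given a sequence $\alpha_n\uparrow1$, we discard any terms below $\alpha_0$ and write $u_n=u_{\alpha_n}$ and $w_n=(1-\alpha_n)m_{\alpha_n}$. There are two natural lower limits,

$$u^\flat(x)=\liminf_{n\to\infty,\,y\to x}u_n(y)\ \le\ u^\sharp(x)=\liminf_{n\to\infty}u_n(x).$$

## 3 Known Results

**Theorem 3.1** ([4, Proposition 4.1 and Theorem 4.7]; see also [3]). *Let (Wu) and (LB) hold.*

1. *Stationary $\alpha$-discount optimal policies exist. They are the measurable selectors of the minimizers, called $\alpha$-optimal actions, in*
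$$(1-\alpha)m_\alpha+u_\alpha(x)=\min_{a\in A(x)}\Big\{c(x,a)+\alpha\int u_\alpha(y)\,q(dy|x,a)\Big\}.\tag{3.1}$$
2. *The limit $w^*=\lim_{\alpha\uparrow1}(1-\alpha)m_\alpha$ exists, and $w(x)=w^*$ for all $x$.*
3. *A stationary policy $\phi$ is average cost optimal if, for some measurable $u:\mathbb X\to[0,\infty)$,*
$$w^*+u(x)\ge c(x,\phi(x))+\int u(y)\,q(dy|x,\phi(x)),\qquad x\in\mathbb X.\tag{3.2}$$
*For every sequence $\alpha_n\uparrow1$, some stationary policy satisfies (3.2) with $u=u^\flat$.*

We use two further facts. The first is Fatou's lemma for varying measures [3, Lemma 3.5]: if probability measures $\nu_n$ on a metric space converge weakly to $\nu$ and $f_n\ge0$ are measurable, then

$$\int\liminf_{n\to\infty,\,y\to x}f_n(y)\,\nu(dx)\le\liminf_{n\to\infty}\int f_n\,d\nu_n.\tag{3.3}$$

The second is the Arsenin–Kunugui theorem [7, Theorem 35.46]: a Borel subset of $\mathbb X\times\mathbb A$ with nonempty compact $x$-sections contains the graph of a measurable map.

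Under its setwise continuity assumptions, [4, Theorem 4.7] gives the following properties. They are required to hold for every sequence $\alpha_n\uparrow1$ and every choice of stationary $\alpha_n$-discount optimal policies $\phi_n$.

- **(P1)** Some stationary policy satisfies (3.2) with $u=u^\sharp$.
- **(P2)** There is a stationary average cost optimal policy $\phi$ such that $\phi(x)$ is a limit point of $\{\phi_n(x)\}$ for every $x$.
- **(P3)** If $\phi_n(x)\to\phi(x)$ for every $x$, then $\phi$ is average cost optimal.

Clearly (P2) implies (P3). We ask when these properties hold under (Wu).

## 4 Main Structural Results

**Assumption (T).** There is $p\in(0,1)$ such that $q=pq_1+(1-p)q_2$, where the stochastic kernel $q_1$ is continuous in total variation on $Gr(\mathbb A)$ and the stochastic kernel $q_2$ is weakly continuous.

We first show that $u^\flat$ dominates the functions $u_n$. This removes the need for an integrability assumption.

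**Lemma 4.1.** *Let (Wu) and (LB) hold, and let $\alpha_n\uparrow1$. There is $B<\infty$ such that $u_n\le(1+|w_n-w^*|)\,u^\flat+B$ for all $n$.*

**Proof.** The set $F=\{x: c(x,a)\le w^*+1\text{ for some }a\in A(x)\}$ is compact, so $B=\sup_n\sup_Fu_n$ is finite. Let $\phi$ satisfy (3.2) with $u^\flat$. Let $\tau\ge0$ be the hitting time of $F$, and write $c_k=c(x_k,a_k)$. For $k<\tau$ we have $c_k-w^*>1$. Iterating (3.2) up to $\tau\wedge N$ and letting $N\to\infty$ gives

$$\mathbb E^\phi_x\sum_{k<\tau}(c_k-w^*)\le u^\flat(x).$$

Consider the policy that follows $\phi$ until $\tau$ and is $\alpha_n$-discount optimal afterwards. Subtracting $m_{\alpha_n}$ from its cost yields

$$u_n(x)\le\mathbb E_x^\phi\sum_{k<\tau}\alpha_n^k(c_k-w_n)+B.$$

Finally, $c_k-w_n\le(1+|w_n-w^*|)(c_k-w^*)$ for $k<\tau$. ■

**Theorem 4.2.** *Let (Wu), (LB), and (T) hold, and let $\alpha_n\uparrow1$.*

1. *There is a subsequence along which $u_n$ converges at every state, and the limit is the function $u^\flat$ of that subsequence.*
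2. *For the original sequence, $u^\sharp=u^\flat$.*
3. *Properties (P1), (P2), and (P3) hold.*

**Proof.** (1) Choose a dense sequence $z_i$ in $Gr(\mathbb A)$ and put $\lambda=\sum_{i\ge1}2^{-i}q_1(\cdot|z_i)$. By continuity, $q_1(\cdot|x,a)\ll\lambda$ for all $(x,a)$. Let $C_j\uparrow\mathbb X$ be compact sets. The functions $u_n$ are uniformly bounded on each $C_j$. Weak\* compactness in $L^\infty(\lambda)$ and a diagonal argument give a subsequence and a measurable $u^*\ge0$ with

$$\int_{C_j}u_n\,d\nu\to\int_{C_j}u^*\,d\nu\quad\text{for all }j\text{ and all finite }\nu\ll\lambda.\tag{4.1}$$

For the rest of the proof of (1), work with this subsequence. Put $u=u^\flat$, $\bar u=\limsup_nu_n$, and $G(x,a)=\int u^*\,dq_1(\cdot|x,a)$. Lemma 4.1 gives $u\le\bar u\le u+B$. Fatou's lemma and (4.1) give

$$\int u\,dq_1(\cdot|x,a)\le G(x,a).\tag{4.2}$$

Fix $x$. Choose $n_k\to\infty$ and $x_k\to x$ with $u_{n_k}(x_k)\to u(x)$, and let $a_k$ be $\alpha_{n_k}$-optimal at $x_k$. By (3.1) the costs $c(x_k,a_k)$ are bounded. We may therefore assume that $a_k\to a\in A(x)$. Continuity in total variation and (4.1) imply, for each $j$,

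$$\liminf_k\int u_{n_k}\,dq_1(\cdot|x_k,a_k)\ge\int_{C_j}u^*\,dq_1(\cdot|x,a).$$

Let $j\to\infty$, apply (3.3) to $q_2$, and use the lower semi-continuity of $c$. Then (3.1) yields

$$w^*+u(x)\ge c(x,a)+pG(x,a)+(1-p)\int u\,dq_2(\cdot|x,a).\tag{4.3}$$

By (4.2) and (4.3), $u$ is integrable under both $q_1(\cdot|x,a)$ and $q_2(\cdot|x,a)$. For large $n$ we have $u_n\le2u+B$. Splitting the integral over $C_j$ and its complement gives $\limsup_n\int u_n\,dq_1(\cdot|x,a)\le G(x,a)$. Now use the same action $a$ at the fixed state $x$ in (3.1), and apply the reverse Fatou lemma to $q_2$:

$$w^*+\bar u(x)\le c(x,a)+pG(x,a)+(1-p)\int\bar u\,dq_2(\cdot|x,a).$$

Subtracting (4.3) gives $\bar u(x)-u(x)\le(1-p)\sup(\bar u-u)$. The supremum is finite and $x$ is arbitrary, so $\bar u=u$.

(2) Fix $x$ and choose $n_k\to\infty$ and $x_k\to x$ with $u_{n_k}(x_k)\to u^\flat(x)$. Apply (1) to $\{\alpha_{n_k}\}$. Along a further subsequence, $u_n(x)$ converges to a number not exceeding $u^\flat(x)$. Thus $u^\sharp(x)\le u^\flat(x)$.

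(3) Put $u=u^\sharp=u^\flat$ and consider the Borel set

$$\Big\{(x,a)\in Gr(\mathbb A):\ \liminf_n\big[\,|u_n(x)-u(x)|+\operatorname{dist}(\phi_n(x),a)\,\big]=0\Big\}.$$

By (3.1) and (3.3), each of its points satisfies $w^*+u(x)\ge c(x,a)+\int u\,dq(\cdot|x,a)$. Its sections are closed in $A(x)$ and lie in sublevel sets of $c(x,\cdot)$, so they are compact. They are nonempty because $u=u^\sharp$ and $c$ is inf-compact. A measurable selector satisfies (3.2) and establishes both (P1) and (P2). ■

## 5 Singular and Non-Singular Demand in Inventory Control

Let $\mathbb X=\mathbb R$, $A(x)=[0,\infty)$, and

$$x_{n+1}=x_n+a_n-D_{n+1}.\tag{5.1}$$

The demands are i.i.d. copies of a finite random variable $D\ge0$ with $P(D>0)>0$. Call a real-valued cost function $c\ge0$ *admissible* if the resulting MDP satisfies (Wu) and (LB). Singularity and absolute continuity refer to Lebesgue measure. In particular, discrete distributions are singular.

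**Theorem 5.1.** *For the dynamics (5.1), the following statements are equivalent.*

1. *The distribution of $D$ has a nonzero absolutely continuous component.*
2. *Property (P1) holds for every admissible cost function.*
3. *Property (P2) holds for every admissible cost function.*
4. *Property (P3) holds for every admissible cost function.*

Under statement 1, the law of $D$ can be written as $p\nu_1+(1-p)\nu_2$, where $p\in(0,1)$ and $\nu_1$ has a density. Translation is continuous in $L^1$ (cf. [4, Lemma 5.1]), so Assumption (T) holds. Theorem 4.2 then gives statements 2–4. The converse implications follow from the next theorem.

**Theorem 5.2.** *Let $D$ have a singular distribution, and let $\delta>0$. There are an admissible cost function and a stationary policy $\phi$ with the following properties.*

1. *For every choice of stationary discount optimal policies $\phi_\alpha$, we have $\phi_\alpha(x)\to\phi(x)$ as $\alpha\uparrow1$ for every $x\in\mathbb R$.*
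2. *$w^*\le\delta$, but $w^\phi(x)\ge w^*+3/4$ for Lebesgue almost every $x\le-1$.*
3. *For no sequence $\alpha_n\uparrow1$ does a stationary policy satisfy (3.2) with $u=u^\sharp$.*

The idea is that singular demand allows the state to reveal the previous order-up-to level. We charge a fee for ordering up to a level $z_m$ and refund most of it over the next $m$ periods. As $\alpha\uparrow1$, the best level $z_m$ tends to a level $z$ that carries a fee and no refund.

**Proof.** Write $y=x+a$, and let $\mu_y$ be the law of $y-D$.

*Step 1: the levels.* If $N$ is a Lebesgue null Borel set, then $\int\mu_y(N)\,dy=0$ by Fubini's theorem. This gives the classical fact that, for each $y'$, the measures $\mu_y$ and $\mu_{y'}$ are mutually singular for almost every $y$.

Fix an integer $m_0\ge\max\{2,2/\delta\}$. Starting with the level $0$, we can successively choose levels

$$z\in(-1,-\tfrac12),\qquad z_m\in\big(z,z+\tfrac1{2m}\big),\qquad -m^{-2}<y_{m,1}<\dots<y_{m,m}<0\qquad(m\ge m_0)$$

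whose measures $\mu_y$ are pairwise singular. Put $y_{m,0}=z_m$, and note that $z_m<y_{m,1}$. For all chosen levels $y$, including $0$, take pairwise disjoint Lebesgue null Borel sets $N_y\subseteq(-\infty,y]$ with $\mu_y(N_y)=1$.

For $1\le j\le m$, choose a compact set $E_{m,j}\subseteq N_{y_{m,j-1}}$ with

$$p_{m,j}:=\mu_{y_{m,j-1}}(E_{m,j})\ge1-m^{-2}.$$

Then $\pi_{m,j}:=p_{m,1}\cdots p_{m,j}\ge1-1/m\ge1/2$.

By inner regularity there are compact sets $F_k\subseteq(-\infty,z]\setminus\bigcup_{y\ne z}N_y$ whose union $F$ has full measure in $(-\infty,z]$ under both $\mu_z$ and Lebesgue measure. The function $\eta=\sum_{k\ge1}2^{-k-2}1_{F_k}$ is upper semi-continuous, is at most $1/4$, and is positive exactly on $F$.

*Step 2: the cost.* Choose $r_k\ge0$ with $r_{k+1}\ge r_k+1$ and $P(D>r_k)\le\delta2^{-k}$. Put

$$g(x)=\tfrac14\sum_{k\ge1}\min\{(-x-r_k)^+,1\},\qquad \bar g=\mathbb Eg(-D),\qquad\gamma(y)=\mathbb Eg(y-D)-\bar g.$$

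Then $\bar g\le\delta/4$, and $g(x)\to\infty$ as $x\to-\infty$. The function $\gamma$ is non-increasing and $\frac14$-Lipschitz, with $\gamma(0)=0$. Set

$$b_m=\frac1m\Big(1+\sum_{j=1}^m\pi_{m,j}\Big)-\gamma(z_m),\qquad b=\lim_{m\to\infty} b_m=1-\gamma(z)\ge\tfrac34.$$

The renewal function of $D$ grows at most linearly. Choose $C$ with $\sum_{n\ge0}P(D_1+\dots+D_n\le x)\le C(1+x)$ for $x\ge0$, and put $\Phi(x)=Cx^+(1+x^+)$. For $y\ge x$ define

$$\ell(x,y)=\begin{cases}x^+,&y=x^+,\\ -1/m,&y=y_{m,j},\ x\in E_{m,j},\ 1\le j\le m,\\ b_m-\eta(x),&y=z_m,\ x\le z,\\ b-\eta(x),&y=z,\ x\le z,\\ 3+y^++\Phi(y),&\text{otherwise},\end{cases}$$

and let $c(x,a)=1/m_0+g(x)+\ell(x,x+a)$.

Call the pairs in the first four lines *listed*. As $m\to\infty$, pairs in the second line accumulate only on the first line, and pairs in the third line accumulate only on the fourth. So the listed pairs form a closed set. On this set $\ell$ is lower semi-continuous and lies below the continuous function in the last line. Hence $c$ is lower semi-continuous. Since $c(x,a)\ge g(x)+(x+a)^+$, Assumptions (Wu) hold.

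*Step 3: the discounted problem.* Moving each term $g(x_{n+1})$ back one period gives

$$v_\alpha(x)=g(x)+\frac{1/m_0+\alpha\bar g}{1-\alpha}+\tilde V_\alpha(x).\tag{5.2}$$

Here $\tilde V_\alpha$ is the optimal discounted value for the one-step cost $\ell(x,y)+\alpha\gamma(y)$. The two problems have the same optimal actions.

For $\alpha\in[0,1]$, define

$$V_{m,j}(\alpha)=\sum_{i=j}^m\alpha^{i-j}\frac{\pi_{m,i}}{\pi_{m,j}}\Big(-\frac1m+\alpha\gamma(y_{m,i})\Big)\in[-1,0)$$

and

$$\begin{aligned}Q_m(\alpha)&=b_m+\alpha\gamma(z_m)+\alpha p_{m,1}V_{m,1}(\alpha)\\&=\frac1m+\frac1m\sum_{j=1}^m(1-\alpha^j)\pi_{m,j}-(1-\alpha)\gamma(z_m)+\sum_{j=1}^m\alpha^{j+1}\pi_{m,j}\gamma(y_{m,j}).\end{aligned}$$

The second term in the last line is at least $(1-\alpha)/2$. Also $\gamma(z_m)\le1/4$ and $0\le\gamma(y_{m,j})\le1/(4m^2)$. Therefore

$$Q_m(\alpha)\ge1/m,\qquad Q_m(1)\le2/m,\qquad\lim_{m\to\infty}Q_m(\alpha)\ge3/4\ \text{ for }\alpha<1.\tag{5.3}$$

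In particular, $Q(\alpha):=\inf_mQ_m(\alpha)$ tends to $0=Q(1)$ as $\alpha\uparrow1$. Define the bounded function

$$V_\alpha(x)=\begin{cases}V_{m,j}(\alpha),&x\in E_{m,j},\\ \min\{0,Q(\alpha)-\eta(x)\},&x\in F,\\0,&\text{all other }x\le0,\\-1,&x>0.\end{cases}$$

Put $H_\alpha(x,y)=\ell(x,y)+\alpha\gamma(y)+\alpha\int V_\alpha\,d\mu_y$. Because the sets $N_y$ are disjoint, the values of $H_\alpha$ for $x\le0$ are as follows.

| Pair $(x,y)$ | $H_\alpha(x,y)$ |
|---|---|
| $y=0$ | $0$ |
| $y=y_{m,j}$, $x\in E_{m,j}$ | $V_{m,j}(\alpha)$ |
| $y=z_m$, $x\le z$ | $Q_m(\alpha)-\eta(x)$ |
| $y=z$, $x\le z$ | at least $\frac34-\frac14-\frac14=\frac14$ |
| not listed | at least $2+\Phi(y)$ |

The last bound also holds for $x>0$, and $H_\alpha(x,x)\ge-1$ for $x>0$. Thus $V_\alpha(x)\le H_\alpha(x,y)$ for all $y\ge x$. Iterating gives $\tilde V_\alpha\ge V_\alpha$ for $\alpha<1$.

For $x\le0$ and $\alpha<1$, equality $V_\alpha(x)=H_\alpha(x,y)$ is attained by a measurable choice of a listed level $y\le0$. For $x\in F$ this uses the last part of (5.3). The resulting policy stays in $(-\infty,0]$, so $\tilde V_\alpha=V_\alpha$ there.

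For $x>0$, ordering nothing until the inventory is non-positive shows that $\tilde V_\alpha(x)\le\Phi(x)$. Every positive order has value at least $2+\Phi(x)$, so ordering nothing is the only optimal action.

We have shown that $-1\le\tilde V_\alpha\le\Phi$. By (5.2), $u_\alpha\le g+\Phi+1$. Always ordering up to $0$ has finite average cost. Hence (LB) holds, and $w^*=1/m_0+\bar g\le\delta$.

*Step 4: the limit.* By Step 3, the unique optimal level is $y_{m,j}$ on $E_{m,j}$, and it is $x^+$ outside $F$ and the sets $E_{m,j}$.

Let $x\in F$. Once $Q(\alpha)<\eta(x)$, the optimal levels are the $z_m$ for which $Q_m(\alpha)=Q(\alpha)$. By (5.3), these indices satisfy $m\ge1/Q(\alpha)\to\infty$. This proves statement 1, with $\phi$ ordering up to $z$ on $F$.

Started in $F$, the policy $\phi$ remains in $F$ almost surely, and its states after the first have law $\mu_z$. Its average cost is

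$$1/m_0+\bar g+\gamma(z)+b-\int\eta\,d\mu_z=w^*+1-\int\eta\,d\mu_z\ge w^*+\tfrac34.$$

This proves statement 2.

Finally, $V_\alpha\to V_1$ pointwise as $\alpha\uparrow1$. By (5.2), for any $\alpha_n\uparrow1$ there is a constant $\kappa$ such that $u^\sharp\ge g+V_1+\kappa$, with equality on $(-\infty,0]$. For $x\in F$ and every $y\ge x$, the table gives

$$c(x,y-x)+\int u^\sharp\,d\mu_y-w^*-u^\sharp(x)\ge H_1(x,y)+\eta(x)>0.$$

This proves statement 3. ■

## 6 An Inventory Problem with Three Standard Lot Sizes

The cost function of Theorem 5.2 is tailored to the demand distribution. We now give an example with a conventional cost structure. In (5.1), let $D=10$, and write $x'=x+a-10$. Put $k=17+\sqrt2$ and $\varepsilon=10^{-3}$. The one-step cost is

$$c(x,a)=K(a)+a+h(x'),\qquad h(x)=\max\{2\sqrt2\,x,\,-2x,\,-4x-19\},$$

with setup cost

$$K(0)=0,\qquad K(11)=k-1,\qquad K(10-\sqrt2)=K(20)=k-2,\qquad K(a)=k+\varepsilon\ \text{ otherwise}.$$

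We call $11$, $10-\sqrt2$, and $20$ the *standard* sizes. Every other positive order is a *custom* order. Apart from the reductions for standard sizes, this is the model of [4, Section 6].

**Theorem 6.1.** *This cost function is admissible, and $w^*=k+10$. For $x=0$ and for every $x\le-12$, all $\alpha$-optimal actions at $x$ converge to $10-x$ as $\alpha\uparrow1$.*

*Consequently, let $\phi$ be any stationary policy such that each $\phi(x)$ is a limit point, as $\alpha\uparrow1$, of $\alpha$-optimal actions at $x$. Then $w^\phi(x)=w^*+\varepsilon$ for these initial states. In particular, (P2) fails.*

Two regimes have average cost $k+10$. One alternates between the states $1/2$ and $-19/2$. The other uses the sizes $11$ and $10-\sqrt2$ to rotate the interval $[-\sqrt2,1)$. Discounting favors the first regime, but the orbit of $0$ approaches $1/2$ too slowly to exploit this. The optimal remedy at $0$ is a single custom order that shifts the orbit slightly. In the limit the shift vanishes, and the custom order is repeated forever.

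Let $J=[-3/2,3/2]$, and define

$$\Psi(x)=\begin{cases}\min\{x^2,9/4\},&x\ge-2,\\ h(x)-\big(2-(x+10)^2\big)^+,&x<-2,\end{cases}\qquad\psi=\Psi-h,$$

$$\sigma(x,a)=K(a)-k+\Psi(x')-\psi(x).$$

The following estimates are verified in the Appendix.

**Lemma 6.2.**

1. *We have $\psi\le0$, with equality at $0$ and on $(-\infty,-12]$. Outside $J$, $\Psi\ge9/4$.*
2. *We have $\sigma\ge0$, and $\sigma\ge\varepsilon$ for custom orders.*
3. *If $\sigma(x,a)<1/4$, then either $a>0$ and $x'\in J$, or $a=0$ and $x\in[0,1]$.*
4. *For $x\in[0,1]$, we have $\sigma(x,0)\ge|x-\frac12|/2$ and $\sigma(x-10,20)=0$. Also $\sigma(\frac12,0)=0$.*
5. *We have $\sigma(x,11)=0$ on $[-\sqrt2,0]$ and $\sigma(x,10-\sqrt2)=0$ on $[0,1]$.*

**Proof of Theorem 6.1.** The cost is lower semi-continuous and at least $a+h(x')$, so (Wu) holds. Existence of discount optimal policies and the discounted optimality equation require only (Wu) [4, Proposition 4.1]. Write $t=1-\alpha$ and $\bar w=k+10$. Throughout, $t$ is sufficiently small.

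*Step 1: reformulation.* Put $f(x)=x-\psi(x)+(15/2-\sqrt2)/2$. Then

$$f(x)\ge x+3,\qquad f(\tfrac12)+f(-\tfrac{19}2)=0,\qquad c(x,a)-\bar w+f(x)-f(x')=\sigma(x,a).$$

Hence $V=v_\alpha-\bar w/t+f$ satisfies

$$V(x)=\min_{a\ge0}\{r(x,a)+\alpha V(x')\},\qquad r(x,a)=\sigma(x,a)+tf(x'),\tag{6.1}$$

and the minimizers are the $\alpha$-optimal actions.

For $y<-20$ we have $\Psi(y)-k\ge2|y|$. Also $\sigma(x,a)\ge\Psi(x')-k$ for all $(x,a)$. Considering the cases $y\ge-20$ and $y<-20$ separately, and likewise for $x'$, gives

$$r\ge\sigma/2-20t,\qquad\Psi(y)+tf(y)\ge\Psi(y)/2-20t.\tag{6.2}$$

Along an optimal trajectory, $V(x_n)\ge-\bar w/t+x_0-10n$. So $V(x_0)\ge\sum_n\alpha^nr(x_n,a_n)\ge-20$. In particular, $\rho=-\min\{0,\inf V\}$ is finite.

*Step 2: blocks.* Consider an optimal trajectory starting in $J$. A *short block* is an order of size $11$ or $10-\sqrt2$ that leads from $J$ to $J$. Its $r$-cost is at least $tf(x')\ge t$.

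A *long block* starts at some $x\in[0,1]$, uses the actions $0$ and $20$, and returns to $x$. On $[0,1]$, the function $f(x)+f(x-10)$ vanishes at $1/2$ and has derivative $2+2\sqrt2-4x\in[0,5]$. Also $f\le6$ there. By Lemma 6.2(4), the discounted $r$-cost of a long block is

$$\sigma(x,0)+t[f(x-10)+f(x)]-t^2f(x)\ge\tfrac14|x-\tfrac12|-6t^2.\tag{6.3}$$

Divide the trajectory into consecutive blocks for as long as possible, and let $T\le\infty$ be their total length. If $T<\infty$, then $x_T\in J$ and at least one of the following holds:

- (A) $a_T$ is a custom order;
- (B) one of the steps $T$ and $T+1$ has $\sigma\ge1/4$.

This follows from Lemma 6.2(3), together with the observation that a custom order from $[-10,-9]$ has $\sigma\ge-\psi\ge1$.

*Step 3: a uniform lower bound.* In both cases, (6.2) gives $V(x_T)\ge\varepsilon/4-40t-\rho$. The blocks contribute at least $-6t$ in total. From a state outside $J$, the first step either enters $J$ or has $\sigma\ge1/4$. It follows that

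$$-\rho\ge-26t+\min\{0,\ \varepsilon/4-40t-\rho\}.$$

When $66t<\varepsilon/4$, this forces $\rho\le26t$. Thus

$$V\ge-26t,\qquad\text{and in case (B),}\quad V(x_T)\ge\alpha/8-66t\ge1/10.\tag{6.4}$$

*Step 4: custom orders.* Define

$$\Lambda_\alpha=\inf_{y\in\mathbb R}\{\varepsilon+\Psi(y)+tf(y)+\alpha V(y)\}.$$

By (6.2) and (6.4), the expression in braces is at least $\varepsilon+\Psi(y)/2-46t$.

The map that sends $x<0$ to $x+1$ and $x\ge0$ to $x-\sqrt2$ is an irrational rotation of $[-\sqrt2,1)$. The points $y$ whose forward orbit hits $1/2$ are therefore dense in this interval. From such a point, follow the orbit to $1/2$ and then repeat long blocks. All these steps have $\sigma=0$, and $f$ sums to zero over each of these long blocks. Hence $\limsup_{\alpha\uparrow1}V(y)\le0$. Taking such $y$ arbitrarily close to $0$ shows that

$$\Lambda_\alpha\to\varepsilon,\quad\text{and any minimizers }y\text{ in the definition of }\Lambda_\alpha\text{ tend to }0.\tag{6.5}$$

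In particular, the infimum may be restricted to $y\in J$. Since $K\le k+\varepsilon$, we obtain

$$V(x)\le\Lambda_\alpha-\psi(x),\qquad x\le8.\tag{6.6}$$

If a custom order is optimal at some $x\le8$, then equality holds in (6.6) and $x'$ attains $\Lambda_\alpha$. In case (A) we therefore have $V(x_T)\ge\Lambda_\alpha$.

*Step 5: the optimal actions.* At $x\le-12$, every action other than a custom order has $\sigma\ge1/4$. If such an action were optimal, then $V(x)\ge1/8-46t>\Lambda_\alpha$, contrary to (6.6).

Now suppose that an optimal trajectory from $0$ does not begin with a custom order. A long block starting at time $n$ starts at a point $x=i-j\sqrt2\in[0,1]$, where $i$ and $j$ are integers and $0\le j\le n$. We have

$$|2x-1|\cdot|2x-1+4j\sqrt2|=|(2i-1)^2-8j^2|\ge1,$$

so $|x-\frac12|\ge1/(12n+2)$. For $n\le1/t$, (6.3) shows that this block costs at least $t/56-6t^2\ge t/60$. Thus every block of length $l\in\{1,2\}$ that starts by time $1/t$ costs at least $(1-\alpha^l)/120$.

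If $T\le1/t$, then

$$V(0)\ge(1-\alpha^T)/120+\alpha^TV(x_T)>\Lambda_\alpha.$$

Indeed, $\Lambda_\alpha<1/200$ by (6.5). In case (A) we have $T\ge1$ and $V(x_T)\ge\Lambda_\alpha$, and in case (B) we have $V(x_T)\ge1/10$.

If $T>1/t$, stop at the first block boundary after time $1/t$. Then

$$V(0)\ge(1-e^{-1})/120-26t>1/200>\Lambda_\alpha.$$

Both conclusions contradict (6.6). Hence only custom orders are optimal at $0$ and on $(-\infty,-12]$. By (6.5), they lead to states $x'$ that tend to $0$, so their sizes tend to $10-x$. A policy using these limits reaches $0$ and then pays $c(0,10)=\bar w+\varepsilon$ in every period.

*Step 6: Assumptions (LB).* Repeating long blocks from $1/2$ has average cost $\bar w$. By (6.4), $v_\alpha(x)\ge\bar w/t-x-h(x)-5$. Along an optimal trajectory from any state, $x_2\le h(x_1)+a_1$. Therefore

$$v_\alpha(x_0)\ge h(x_1)+\alpha\big(a_1+h(x_2)\big)+\alpha^2v_\alpha(x_2)\ge\alpha^2(\bar w/t-5).$$

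It follows that $m_\alpha\ge\bar w/t-2\bar w-5$.

By (6.6), $v_\alpha(x)\le\bar w/t-x$ for $x\le8$. For $x>8$, ordering nothing reaches $(-2,8]$ in at most $(x+2)/10$ periods, each costing at most $h(x)+4$. Hence $u_\alpha$ is locally bounded uniformly in $\alpha$ near $1$, and $w^*=\bar w$. ■

**Remark 6.3.** The demand in this example is an integer. The integer case of [4, Section 5] thus relies on the orders and inventory levels being integers as well. The example does not affect the results on $(s,S)$ policies in [4, 5, 6], where all positive orders have the same setup cost.

## 7 Conclusions

Under (Wu) and (LB), the perturbation of the state in the theorems of Schäl and of Feinberg and Lewis cannot be removed. It can be removed when a fixed positive fraction of the transition kernel is continuous in total variation. For inventory dynamics on the real line, the corresponding condition on demand is necessary and sufficient for the conclusion to hold for all admissible costs.

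Particular cost functions may behave well under singular demand, as the classic setup cost model does [1, 6]. Theorem 6.1 shows that convex holding costs and a state-independent ordering cost are not enough, although its parameters are tuned so that two regimes tie. We leave open which ordering cost functions guarantee (P2) for all convex holding costs and all demand distributions.

## A Appendix: Proof of Lemma 6.2

(1) For $|x|\le2$ we have $x^2\le2|x|\le h(x)$, and for $x>2$ we have $h(x)>9/4$. This gives $\psi\le0$ on $[-2,\infty)$. For $x<-2$, $\psi(x)=-(2-(x+10)^2)^+$. This term is nonzero only where $h\ge17$, so $\Psi\ge4$ on $(-\infty,-2)$. The remaining claims in (1) follow from the definition.

(2)–(5) First let $a>0$. A custom order has $\sigma=\varepsilon+\Psi(x')-\psi(x)\ge\varepsilon$. Any positive order with $x'\notin J$ has $\sigma\ge-2+9/4=1/4$. For standard orders with $x'\in J$,

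$$\sigma(x,11)=x^2+2x-\psi(x),\qquad\sigma(x,10-\sqrt2)=x^2-2\sqrt2\,x-\psi(x),$$

$$\sigma(x,20)=x'^2-2+(2-x'^2)^+.$$

The third expression is non-negative and vanishes for $|x'|\le\sqrt2$. For $x\ge-2$, the first two are at least $h(x)+2x\ge0$ and $h(x)-2\sqrt2\,x\ge0$, respectively, and they equal these bounds when $x\in J$. This gives (5). For $x<-2$, both are positive.

Now let $a=0$. If $x<-2$, then $\sigma\ge h(-12)-k>1$. If $x\ge8$, then $\sigma\ge h(8)-9/4-k>1$. For $-2\le x<8$,

$$\sigma(x,0)=\big[h(x)+h(x-10)-k-2\big]+\big[\min\{x^2,2\}-\min\{x^2,9/4\}\big].$$

The first bracket is convex and vanishes at $1/2$. Its slopes on the two sides of this point are $2\sqrt2-4$ and $2\sqrt2-2$, so it is at least $0.8\,|x-\frac12|$. The second bracket is at least $-1/4$. It vanishes unless $|x|>\sqrt2$, in which case $|x-\frac12|>0.9$. Hence $\sigma(x,0)\ge|x-\frac12|/2$ on $[-2,8)$, with equality at $1/2$. The remaining assertions follow. ■
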